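# A converse quadratic Lyapunov theorem for consensus of large switched linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical linear agents that switch between a continuous-time and a discrete-time subsystem, while their network switches arbitrarily among the undirected graphs whose nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$, $0<\alpha<\beta$. The standard sufficient condition for consensus is a quadratic Lyapunov function of a single agent that decreases for both coupling gains $\alpha$ and $\beta$. We prove that this condition is also necessary for exponential consensus, once the number of agents exceeds a threshold that depends only on the agent dimension and on $\beta/\alpha$. The function may depend on time through the switching law of the subsystems, but not on the topology. When the discrete-time subsystem is the Euler discretization of the continuous-time one, consensus under arbitrary switching is equivalent to a linear matrix inequality, both for these graphs and for a norm-bounded class of directed graphs. We also give an approximate converse for graphs of bounded degree, and show that the size threshold must grow with $\beta/\alpha$.

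## 1. Introduction

A consensus protocol is usually designed before the network is known. The number of agents may be large, the links may change at any time, and often the only information available is a lower bound $\alpha$ on the algebraic connectivity and an upper bound $\beta$ on the largest Laplacian eigenvalue. The basic question is which agents and protocols guarantee agreement under this information.

For a fixed graph the answer is classical. Pecora and Carroll [1] and Fax and Murray [2] reduced the network to one small system for each Laplacian eigenvalue. This reduction fails for switching graphs, because their Laplacians need not commute, and common Lyapunov functions take its place. Olfati-Saber and Murray [3] used the squared disagreement of single integrators. Proskurnikov [4] derived a circle criterion, and Valcher and Zorzan [5] constructed a common quadratic function for single-input agents. Following the stability analysis of Zhai et al. [6], Zheng, Ma and Wang [7] introduced multi-agent systems that also switch between continuous-time (CT) and discrete-time (DT) dynamics. With one quadratic function for all subsystems and topologies, they obtained consensus of single integrators for sampling periods $h<2/\beta$. Exact conditions are known in special cases, for example when the coupling gain is diagonal in the eigenbasis of the agent [8].

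For general agents these criteria are only known to be sufficient, and there is good reason to expect a gap. A stable switched system need not have a common quadratic Lyapunov function [9], and this also happens for consensus algorithms [10]. Quadratic tests do become exact when an uncertain scalar is replaced by an arbitrary norm-bounded operator, as shown by Meinsma, Iwasaki and Fu [11], Ball, Groenewald and Malakorn [12], and Shalit and Shamovich [13]. A Laplacian is much more special, because edge weights are nonnegative. In distributed optimization, Sundararajan, Van Scoy and Lessard [14] and Colla and Hendrickx [15] found numerically that semidefinite bounds are tight when negative weights are allowed. It is observed in [15] that tightness can be lost when they are not.

This paper shows that, for large networks with nonnegative weights, the common Lyapunov method loses nothing. Firstly, for every switching law between the CT and DT subsystems, exponential consensus under all admissible undirected topologies is equivalent to the existence of a topology-independent quadratic Lyapunov function. For agents of dimension $p$, any one network size above a threshold of order $(\beta/\alpha)^{2p-1}$ forces this function, and hence forces consensus for all sizes. Secondly, for the sampled structure of [7], we obtain exact linear matrix inequality (LMI) tests for arbitrary switching on undirected graphs and on a norm-bounded class of directed graphs. Thirdly, finite families of graphs of degree at most $\nu+1$ force the first result on an interval smaller by $O(\alpha/\sqrt\nu)$.

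Two consequences concern coupling through a single channel. The circle criterion is necessary as well as sufficient. For unstable nonminimum-phase agents with linear relative output feedback, switching reduces the largest tolerable ratio $\beta/\alpha$ exactly to its square root.

Section 2 describes the graphs and the model. Section 3 contains the theorems and their proofs, Section 4 gives closed-form examples, and Section 5 concludes.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\preceq$, $\prec$ for the semidefinite orders. The all-ones vector is $\mathbf 1$, and $J$ is the orthogonal projector onto it. All projectors are orthogonal, and stochastic matrices are entrywise nonnegative.

## 2. Preliminaries

### 2.1 Graph theory

A weighted directed graph on $n$ vertices has weights $a_{ij}\ge0$, $i\ne j$. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and satisfies $L\mathbf 1=0$. The graph is balanced if $\mathbf 1^TL=0$, and undirected if $L=L^T$. In the undirected case the eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$.

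Fix $0<\alpha<\beta$ and put
$$\kappa=\beta/\alpha,\qquad c=(\beta+\alpha)/2,\qquad r=(\beta-\alpha)/2 .$$
We consider two classes of Laplacians of order $n$:
$$\mathcal U_n=\{L: L=L^T,\ \alpha\le\lambda_2\le\lambda_n\le\beta\},\qquad 
\mathcal D_n=\{L:\|(I-J)(L-cI)\|\le r\}.$$
The symmetric members of $\mathcal D_n$ are exactly those of $\mathcal U_n$.

Our graphs will have their vertices on a sphere. Unit vectors $q_1,\dots,q_n\in\mathbb R^m$ form a *spherical $t$-design* if every polynomial of degree at most $t$ has the same mean over them as over the unit sphere. Bondarenko, Radchenko and Viazovska [16] proved that such a design exists for every $n\ge C_mt^{m-1}$, where $C_m$ depends only on $m$.

### 2.2 System model

Agent $i$ has state $x_i\in\mathbb R^p$. Its two subsystems are
$$\dot x_i=A_cx_i+B_cu_i,\qquad x_i(t+1)=A_dx_i(t)+B_du_i(t).$$
The protocol is $u_i=K\sum_ja_{ij}(t)(x_j-x_i)$, with $K=K_c$ or $K=K_d$ respectively. Controller states may be included in $x_i$. Put $F_c=B_cK_c$ and $F_d=B_dK_d$, and let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$. Then
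$$\dot X=XA_c^T-L(t)XF_c^T,\qquad X(t+1)=X(t)A_d^T-L(t)X(t)F_d^T. \tag{1}$$
We write $M_c(\lambda)=A_c-\lambda F_c$ and $M_d(\lambda)=A_d-\lambda F_d$.

A *switching law* is a set $\mathbb T_d\subset[0,\infty)$ whose points are at least $1$ apart. At each $t\in\mathbb T_d$, all agents make a DT step from $t$ to $t+1$. The state is defined on $\mathbb T=[0,\infty)\setminus\bigcup_{t\in\mathbb T_d}(t,t+1)$, and the CT subsystem runs on $\mathbb T_c=\mathbb T\setminus\mathbb T_d$. A *topology signal* $L(t)$ is piecewise constant, with finitely many switches in every bounded interval. No dwell time is imposed.

**Definition 1.** Let $\delta=(I-J)X$. System (1) *reaches consensus* if $\delta(t)\to0$ for every initial state. Under a given switching law, it *reaches exponential consensus on a class of Laplacians* if there are $C,\mu>0$ such that
$$|\delta(t)|\le Ce^{-\mu(t-s)}|\delta(s)| \tag{2}$$
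for all $s\le t$ in $\mathbb T$, all states at time $s$, and all topology signals in the class.

The size threshold in our results is
$$n_0=\big\lceil C_{2p}(2N_0)^{2p-1}\big\rceil,\qquad N_0=\lceil(2p-1)(\kappa-1)\rceil .$$
It does not depend on the system matrices or on the switching law.

## 3. Main results

We first show that graphs can reproduce noncommuting matrices with entries of either sign, on one common invariant subspace and without enlarging the spectral interval. The construction is a finite analogue of Gaussian second quantization, which extends a contraction to a Markov operator [17]. We use the classical de la Vallée Poussin kernel and a spherical design in place of the Gaussian kernel.

**Lemma 1.** *Let $m\ge2$, $N\ge1$, $n\ge C_m(2N)^{m-1}$ and $\theta=N/(N+m-1)$. There is $U\in\mathbb R^{n\times m}$ with $U^TU=I$ and $\mathbf 1^TU=0$ such that, for each orthogonal $O\in\mathbb R^{m\times m}$, some doubly stochastic $W_O$ satisfies*
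$$W_OU=\theta UO,\qquad \|W_O-J\|\le\theta .$$
*If $O=O^T$, then $W_O$ is symmetric and $W_I+W_O-2J\succeq0$.*

**Proof.** Let $\mathcal P$ be the space of polynomials of degree at most $N$ on the unit sphere of $\mathbb R^m$, with the inner product of the uniform probability measure. Let $\psi(s)$ be the positive multiple of $(1+s)^N$ for which $\int\psi(q^Tq')\,dq'=1$. Define
$$(\mathcal Kf)(q)=\int\psi(q^Tq')f(q')\,dq',\qquad (\mathcal R_Of)(q)=f(O^Tq).$$

Put $a=(m-1)/2$. By the Funk–Hecke and Rodrigues formulas [18], $\mathcal K$ acts on the spherical harmonics of degree $j\le N$ as a scalar $\theta_j$. Up to a factor independent of $j$, this scalar is
$$\frac{(-1/2)^j}{\Gamma(a+j)}\int_{-1}^1(1+s)^N\frac{d^j}{ds^j}(1-s^2)^{a+j-1}\,ds
=\frac{2^{N+m-2}\,N!\,\Gamma(N+a)}{(N-j)!\,(N+j+m-2)!}.$$
The equality follows from $j$ integrations by parts and the beta integral. Hence $\theta_0=1$, $\theta_1=\theta$, and $0<\theta_j\le\theta$ for $j\ge1$.

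Let $\mathcal K_0$ be $\mathcal K$ minus the projector onto the constants, so that $0\preceq\mathcal K_0\preceq\theta I$. The operator $\mathcal R_O$ is orthogonal, fixes the constants and commutes with $\mathcal K_0$.

Take a $2N$-design $q_1,\dots,q_n$. The map $E:f\mapsto n^{-1/2}(f(q_i))_i$ is an isometry from $\mathcal P$ into $\mathbb R^n$. Set
$$(W_O)_{ij}=\psi(q_i^TOq_j)/n\ \ge 0 .$$
The design property gives $W_OE=E\mathcal R_O\mathcal K$, and the rows of $W_O$ lie in the range of $E$. Therefore
$$W_O-J=E\mathcal R_O\mathcal K_0E^* .$$
This matrix has norm at most $\theta$ and annihilates $\mathbf 1$ on both sides, so $W_O$ is doubly stochastic. If $O=O^T$, then $\mathcal R_O$ is a self-adjoint involution. Thus $W_O$ is symmetric and $(I+\mathcal R_O)\mathcal K_0\succeq0$.

Finally, define $Uv=Ef_v$, where $f_v(q)=\sqrt m\,q^Tv$. The function $f_v$ has mean zero and norm $|v|$, and $\mathcal R_O\mathcal Kf_v=\theta f_{Ov}$. ∎

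**Lemma 2.** *Let $n\ge n_0$. There is $U\in\mathbb R^{n\times2p}$ with $U^TU=I$ and $\mathbf 1^TU=0$ such that:*

*(a) for every projector $\Pi$, some $L\in\mathcal U_n$ satisfies $LU=U(\alpha\Pi+\beta(I-\Pi))$;*

*(b) for every orthogonal $O$, some balanced $L\in\mathcal D_n$ satisfies $LU=U(cI-rO)$.*

**Proof.** Apply Lemma 1 with $m=2p$ and $N=N_0$. Then $\theta\ge1-1/\kappa$, so $r/\theta\le\beta/2\le c$. For (a) and (b) take, respectively,
$$L=\beta(I-J)-\frac r\theta\,(W_I+W_{2\Pi-I}-2J),\qquad L=c(I-J)-\frac r\theta\,(W_O-J). \tag{3}$$
Both matrices have zero row and column sums. Their off-diagonal entries are at most $-(\beta-2r/\theta)/n\le0$ and $-(c-r/\theta)/n\le0$, so they are Laplacians. The spectral bounds and the formulas for $LU$ follow from Lemma 1. ∎

Consider the *reduced system* for $Y\in\mathbb R^{2p\times p}$,
$$\dot Y=YA_c^T-S(t)YF_c^T,\qquad Y(t+1)=Y(t)A_d^T-S(t)Y(t)F_d^T. \tag{4}$$
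If $L(t)U=US(t)$, then $X=UY$ solves (1) and $|\delta|=|Y|$.

Hold $S=\alpha\Pi+\beta(I-\Pi)$ for one DT step, or for a CT interval of length $\eta$. Let $M_\lambda=M_d(\lambda)$ or $M_\lambda=e^{\eta M_c(\lambda)}$ accordingly. The new state is
$$Y^+=\Pi YM_\alpha^T+(I-\Pi)YM_\beta^T .$$
As in semidefinite performance estimation [15], we follow its Gram matrix. We use the elementary fact that two matrices of the same size with the same Gram matrix differ by an orthogonal factor on the left.

**Lemma 3.** *If $Y^TY=Q_\alpha+Q_\beta$ with $Q_\alpha,Q_\beta\succeq0$, then $\Pi$ can be chosen so that*
$$(Y^+)^TY^+=M_\alpha Q_\alpha M_\alpha^T+M_\beta Q_\beta M_\beta^T .$$

**Proof.** Write $Y=O\begin{bmatrix}Q_\alpha^{1/2}\\ Q_\beta^{1/2}\end{bmatrix}$ with $O$ orthogonal, and take $\Pi=O\,\mathrm{diag}(I_p,0)\,O^T$. ∎

Firstly, we treat an arbitrary prescribed switching law. No relation between the two subsystems is assumed.

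**Theorem 1.** *For any switching law, the following statements are equivalent.*

*(i) System (1) reaches exponential consensus on $\mathcal U_n$ for some $n\ge n_0$.*

*(ii) It reaches exponential consensus on $\mathcal U_n$ for every $n\ge2$, with $C$ and $\mu$ independent of $n$.*

*(iii) There are $\varepsilon>0$ and a continuous, piecewise linear, symmetric $p\times p$ function $P(t)$ on $\mathbb T$ such that $\varepsilon I\preceq P(t)\preceq\varepsilon^{-1}I$ and, for $\lambda\in\{\alpha,\beta\}$,*
$$\begin{aligned}
\dot P+M_c(\lambda)^TP+PM_c(\lambda)&\preceq-\varepsilon I&&\text{a.e. on }\mathbb T_c,\\
M_d(\lambda)^TP(t+1)M_d(\lambda)-P(t)&\preceq-\varepsilon I&&\text{for }t\in\mathbb T_d .
\end{aligned} \tag{5}$$

**Proof.** Assume (iii). By convexity, (5) holds for all $\lambda\in[\alpha,\beta]$. Let $V=\operatorname{tr}(\delta P\delta^T)$, and expand the columns of $\delta$ in an orthonormal eigenbasis of the current Laplacian. This gives $\dot V\le-\varepsilon^2V$ on CT intervals and $V(t+1)\le(1-\varepsilon^2)V(t)$ on DT steps. Since $V$ does not depend on the basis, (ii) follows. Clearly (ii) implies (i).

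Assume (i). By Lemma 2, the solutions of (4) with $S(t)=\alpha\Pi(t)+\beta(I-\Pi(t))$ satisfy
$$|Y(t)|\le Ce^{-\mu(t-s)}|Y(s)| . \tag{6}$$
We derive (iii) from (6) alone.

*Step 1: a semidefinite program.* Call the points of $(\mathbb T\cap\mathbb Z)\cup(\mathbb T_d+1)$ *checkpoints*. Every half-open unit interval contains at most two of them. Fix $\eta\in(0,1)$. Choose a grid $0=t_0<t_1<\cdots\to\infty$ in $\mathbb T$ that contains all checkpoints, such that each step is a DT step or a CT interval of length at most $\eta$. Put $\eta_k=t_{k+1}-t_k$, and let $M_{k,\lambda}$ be $M_d(\lambda)$ or $e^{\eta_kM_c(\lambda)}$ accordingly.

For a horizon $\ell$, set $P_\ell=0$. Minimize $\rho$ over symmetric $P_0,\dots,P_{\ell-1}$ subject to
$$P_k\succeq M_{k,\lambda}^TP_{k+1}M_{k,\lambda}+\eta_kI\qquad(k<\ell,\ \lambda\in\{\alpha,\beta\}) \tag{7}$$
and to $\operatorname{tr}P_k\le\rho$ at the checkpoints with $k<\ell$. The program is strictly feasible and bounded below, so its value equals that of its dual.

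The dual variables are matrices $Q_{k,\lambda}\succeq0$ and numbers $v_k\ge0$. The $v_k$ vanish outside the checkpoints and sum to $1$. The dual maximizes $\sum_{k<\ell}\eta_k\operatorname{tr}(Q_{k,\alpha}+Q_{k,\beta})$ subject to
$$Q_{k,\alpha}+Q_{k,\beta}=\sum_{\lambda\in\{\alpha,\beta\}}M_{k-1,\lambda}Q_{k-1,\lambda}M_{k-1,\lambda}^T+v_kI, \tag{8}$$
where the sum is absent for $k=0$.

*Step 2: every dual feasible point comes from a trajectory with impulses.* Start from $\tilde Y_0=0$. Suppose that the Gram matrix of $\tilde Y_k\in\mathbb R^{2p\times p}$ is the sum in (8). Since $\tilde Y_k$ has rank at most $p$, there is $H_k\in\mathbb R^{2p\times p}$ with $H_k^TH_k=I$ and $H_k^T\tilde Y_k=0$. Then
$$Y_k=\tilde Y_k+\sqrt{v_k}\,H_k$$
has Gram matrix $Q_{k,\alpha}+Q_{k,\beta}$. Choose $\Pi_k$ by Lemma 3 and put $\tilde Y_{k+1}=Y_k^+$. This continues the induction.

Once the projectors are fixed, the recursion is linear. Superposition and (6) give
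$$|Y_k|\le C\sqrt p\sum_{j\le k}\sqrt{v_j}\,e^{-\mu(t_k-t_j)} .$$
Let $\sigma=2/(1-e^{-\mu})$. The sum of $e^{-\mu(t_k-t_j)}$ over the checkpoints $t_j\le t_k$ is at most $\sigma$. Also $\sum_{k\ge j}\eta_ke^{-\mu(t_k-t_j)}\le\sigma$, because the steps that start in a half-open unit interval have total length at most $2$. By the Cauchy–Schwarz inequality, the dual objective satisfies
$$\sum_k\eta_k|Y_k|^2\le pC^2\sigma\sum_jv_j\sum_{k\ge j}\eta_ke^{-\mu(t_k-t_j)}\le pC^2\sigma^2 .$$
Hence (7) has a solution with $\operatorname{tr}P_k\le pC^2\sigma^2+1$ at the checkpoints.

*Step 3: uniform bounds.* Let $a=\max\{\|M_c(\alpha)\|,\|M_c(\beta)\|\}$. Any grid point $t_k$ is reached from the last checkpoint $t_j\le t_k$ by CT motion of duration less than $1$. By (7), $P_j\succeq\Phi^TP_k\Phi$ with $\Phi=e^{(t_k-t_j)M_c(\alpha)}$. Thus
$$0\preceq P_k\preceq bI,\qquad b=(pC^2\sigma^2+1)e^{2a},$$
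and $b$ is independent of $\ell$ and $\eta$. Letting $\ell\to\infty$ along a diagonal subsequence, we obtain an infinite sequence with these bounds that satisfies (7).

*Step 4: interpolation.* Put $P(t_k)=P_k$ and interpolate linearly on CT steps. On such a step, let $M=M_c(\lambda)$, $\tau=t_{k+1}-t$, and
$$G=M^TP_{k+1}+P_{k+1}M,\qquad R=(P_k-P_{k+1})/\eta_k-G .$$
The constants in $O(\eta)$ below depend only on $a$ and $b$. Expanding the exponentials in (7) gives $R\succeq(1-O(\eta))I$, which is positive definite for small $\eta$. Moreover, $\|G\|\le2ab$ and $\tau\|R\|\le b+2ab$. Since $\tau(M^TR+RM)\preceq\frac12R+2\tau^2M^TRM$, we have
$$\dot P+M^TP+PM=-R+\tau(M^TR+RM)+\tau(M^TG+GM)\preceq-\tfrac12R+O(\eta)I .$$
For small $\eta$ this is at most $-\frac14I$. On DT steps, (7) gives the second inequality of (5) with right side $-I$. Replacing $P$ by $P+\varepsilon I$ with small $\varepsilon>0$ proves (iii). ∎

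**Corollary 1.** *Let $n\ge n_0$. The CT subsystem alone reaches exponential consensus on $\mathcal U_n$ if and only if some $P\succ0$ satisfies*
$$M_c(\lambda)^TP+PM_c(\lambda)\prec0,\qquad\lambda\in\{\alpha,\beta\}. \tag{9}$$

**Proof.** Take $\mathbb T_d=\emptyset$ in Theorem 1. A solution of (9) gives (iii). Conversely, average (5) over $[0,T]$. The derivative contributes $O(1/T)$, so the mean of $P(t)$ satisfies (9) for large $T$. ∎

**Remark 1.** Theorem 1 can be applied to $M_c+\mu I$ and $e^{\mu}M_d$. Hence, for $n\ge n_0$, the worst-case convergence rate equals the supremum of the rates certified by the functions $\operatorname{tr}(\delta P(t)\delta^T)$.

Next, we let the switching law be arbitrary as well, and we include directed graphs. As in [7], the DT subsystem is now the Euler discretization of the CT subsystem with sampling period $h>0$:
$$A_d=I+hA_c,\qquad F_d=hF_c. \tag{10}$$
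Here convergence alone, with no assumed rate, forces a constant Lyapunov function.

**Theorem 2.** *Suppose that (10) holds and $n\ge n_0$.*

*(a) System (1) reaches consensus for every switching law and every topology signal in $\mathcal U_n$ if and only if some $P\succ0$ satisfies*
$$M_d(\lambda)^TPM_d(\lambda)\prec P,\qquad\lambda\in\{\alpha,\beta\}. \tag{11}$$

*(b) It reaches consensus for every switching law and every topology signal in $\mathcal D_n$ if and only if some $P\succ0$ and $D=D^T$ satisfy*
$$G^TPG\prec\operatorname{diag}(P-D,\,D),\qquad G=[\,M_d(c)\ \ \ rF_d\,]. \tag{12}$$

*In each case the LMI gives exponential consensus for every $n\ge2$, with constants independent of $n$ and of the switching law.*

**Proof.** *Sufficiency.* Give the disagreement space the norm $|\delta|_P^2=\operatorname{tr}(\delta P\delta^T)$. Since $L\mathbf 1=0$, a DT step acts on this space by
$$\mathcal T_L\delta=\delta A_d^T-(I-J)L\delta F_d^T .$$
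We claim that $\mathcal T_L$ has norm at most some $q<1$ independent of $L$ and $n$. In case (a) this follows by diagonalization, as in Theorem 1.

In case (b), put $\Delta=(I-J)(cI-L)/r$. Then $\|\Delta\|\le1$ and $\mathcal T_L\delta=[\delta\ \ \Delta\delta]G^T$. The lower right block of (12) shows that $D\succ0$. Hence, for some $\varepsilon>0$,
$$|\mathcal T_L\delta|_P^2\le|\delta|_P^2-\operatorname{tr}(\delta D\delta^T)+\operatorname{tr}(\Delta\delta D\delta^T\Delta^T)-\varepsilon|\delta|^2\le|\delta|_P^2-\varepsilon|\delta|^2 .$$
This proves the claim. By (10), the CT subsystem has generator $(\mathcal T_L-I)/h$, so its flow over time $t$ has norm at most $e^{-(1-q)t/h}$. Estimate (2) follows.

*Necessity in (a).* Write $M_\lambda=M_d(\lambda)$, and suppose that (11) is infeasible. Then the linear space of triples $(P,\,P-M_\alpha^TPM_\alpha,\,P-M_\beta^TPM_\beta)$ misses the open cone of positive definite triples. Separation gives $Q_\alpha,Q_\beta\succeq0$ with
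$$M_\alpha Q_\alpha M_\alpha^T+M_\beta Q_\beta M_\beta^T\succeq Q:=Q_\alpha+Q_\beta\ne0 .$$
If $Y^TY\succeq Q$, apply Lemma 3 to the splitting $Y^TY=(Y^TY-Q_\beta)+Q_\beta$. The next state again satisfies $(Y^+)^TY^+\succeq Q$. By induction and Lemma 2(a), some DT trajectory of (1) has $|\delta(t)|^2\ge\operatorname{tr}Q>0$ for all $t$.

*Necessity in (b).* If (12) is infeasible, separation gives $Z\succeq0$ of order $2p$ whose diagonal blocks are equal to the same $Q\ne0$, and such that $GZG^T\succeq Q$. Suppose that $Y^TY=Q+R$ with $R\succeq0$. Factor
$$Z+\operatorname{diag}(R,R)=[Z_1\ Z_2]^T[Z_1\ Z_2],\qquad Z_1,Z_2\in\mathbb R^{2p\times p}.$$
Each $Z_i$ has Gram matrix $Y^TY$, so $Z_i=O_iY$ with $O_i$ orthogonal. Take $O=O_1^TO_2$ and $S=cI-rO$ in (4). Then $Y^+=[Y\ \ OY]G^T$, and
$$(Y^+)^TY^+=G\big(Z+\operatorname{diag}(R,R)\big)G^T\succeq Q .$$
By induction and Lemma 2(b), consensus fails on a sequence of balanced graphs. ∎

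**Remark 2.** For $p=1$, $A_c=0$ and $F_c=1$, condition (11) is the bound $h<2/\beta$ of [7, Theorem 3]. In general, the periods that satisfy (11) form an interval starting at $0$, possibly empty. Indeed, decreasing $h$ replaces $M_d(\lambda)$ by a convex combination of itself and $I$.

The graphs in Lemma 2 are dense and form an infinite family. We now show that finite families of sparse graphs force almost the same conclusion.

**Theorem 3.** *Fix a switching law and an integer $\nu\ge5$, and put $\epsilon_\nu=2\alpha/(\sqrt\nu-2)$. Suppose that, for every $n$, system (1) reaches exponential consensus on every finite subset of $\mathcal U_n$ whose graphs have at most $\nu+1$ neighbours per vertex. The constants may depend on the subset. Then statement (iii) of Theorem 1 holds with $\{\alpha',\beta'\}$ in place of $\{\alpha,\beta\}$ whenever*
$$\alpha+\epsilon_\nu<\alpha'<\beta'<\beta-\epsilon_\nu .$$

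**Proof.** Let $a=\alpha+\epsilon_\nu$ and $r'=r-\epsilon_\nu>0$, so that $2a/\sqrt\nu=\epsilon_\nu$ and $a+r'=c$. Apply Lemma 1 with $m=2p$ and with $N$ so large that $[\alpha',\beta']\subset[c-\theta r',c+\theta r']$.

By Friedman's theorem [19], for all large $n$ there is a $\nu$-regular graph on $2n$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\nu-1}+o(1)$. Give its edges the weight $a(2n-1)/(2n\nu)$, and let $H$ be its Laplacian. For large $n$, the eigenvalues of $H$ on $\mathbf 1^\perp$ lie in $[a-\epsilon_\nu,a+\epsilon_\nu]$. The mean of $H$ over all relabellings of the vertices is $a(I-J)$.

Let $\mathcal F$ consist of the matrices $H'+r'(I-R)$, where $H'$ is a relabelling of $H$ and $R$ is the adjacency matrix of a perfect matching. This is a finite subset of $\mathcal U_{2n}$ with at most $\nu+1$ neighbours per vertex, so (2) holds on $\mathcal F$.

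Estimate (2) extends to the convex hull of $\mathcal F$ with the same constants. Indeed, a DT step in the hull is a convex combination of DT steps in $\mathcal F$. By the Lie product formula, a CT step in the hull is a limit of products of CT steps in $\mathcal F$ with the same total duration.

Let $O$ be symmetric and orthogonal, and put
$$\hat W=\begin{bmatrix}0&W_O\\W_O^T&0\end{bmatrix},\qquad\hat U=\frac1{\sqrt2}\begin{bmatrix}U\\U\end{bmatrix}.$$
By Birkhoff's theorem, $\hat W$ is a convex combination of adjacency matrices of perfect matchings. Thus $L=a(I-J)+r'(I-\hat W)$ belongs to the convex hull of $\mathcal F$, and $L\hat U=\hat U(cI-\theta r'O)$.

Every symmetric contraction is a convex combination of symmetric orthogonal matrices. So, for each projector $\Pi$, some $L$ in the hull satisfies $L\hat U=\hat U(\alpha'\Pi+\beta'(I-\Pi))$. This gives (6) for $\alpha',\beta'$, and Steps 1–4 in the proof of Theorem 1 apply. ∎

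Finally, we consider coupling through a single channel. The following fact is classical in both CT and DT [20, 21]. The matrices $M\pm rbf^T$ have a common strict quadratic Lyapunov function if and only if $M$ is stable and $\|f^T(sI-M)^{-1}b\|_\infty<1/r$. Equivalently, $M+zbf^T$ is stable for all complex $|z|\le r$. Combining this with Corollary 1 and Theorem 2(a) shows that the circle criterion is exact.

**Corollary 2.** *Let $F_c=bf^T$ with $b,f\in\mathbb R^p$, and let $n\ge n_0$. The CT subsystem reaches exponential consensus on $\mathcal U_n$ if and only if $M_c(z)$ is Hurwitz for all complex $z$ with $|z-c|\le r$. Under (10), system (1) reaches consensus for every switching law and every signal in $\mathcal U_n$ if and only if $M_d(z)$ is Schur for all such $z$.*

This also determines the limit of protocol design. Consider CT agents $y_i=g(s)u_i$, where $g$ is scalar, rational, strictly proper and minimally realized. Assume that $g$ has no poles or zeros on the imaginary axis, and has at least one pole and one zero in the open right half-plane. Let $\gamma>1$ be the infimum of $\|gK/(1+gK)\|_\infty$ over the proper rational controllers $K$ that stabilize $g$ internally.

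**Corollary 3.** *For these agents, some protocol $u_i=K(s)\sum_ja_{ij}(t)(y_j-y_i)$ with proper rational $K$ gives exponential consensus of the agent and controller states on $\mathcal U_n$ for every $n$ if and only if*
$$\beta/\alpha<\kappa^*:=\frac{\gamma+1}{\gamma-1}.$$
*If only constant topologies in $\mathcal U_n$ are allowed, the supremum of the admissible ratios is $(\kappa^*)^2$.*

**Proof.** The series connection of controller and agent has $F_c=bf^T$ and $f^T(sI-M_c(c))^{-1}b=gK/(1+cgK)$. By Corollary 2 and Theorem 1, the protocol works exactly when $cK$ stabilizes $g$ and
$$\|cgK/(1+cgK)\|_\infty<c/r=(\kappa+1)/(\kappa-1).$$
Such a $K$ exists exactly when $\kappa<\kappa^*$. For constant topologies, $K$ must stabilize $\lambda g$ for each $\lambda\in[\alpha,\beta]$, and this is also sufficient. That is the gain margin problem, whose supremal ratio is $((\gamma+1)/(\gamma-1))^2$ [22, 23]. ∎

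## 4. Examples

The examples are computed in closed form. They concern the double integrators
$$\dot\xi_i=v_i,\qquad\dot v_i=\sum_ja_{ij}(t)\big[(\xi_j-\xi_i)+k(v_j-v_i)\big],\qquad k>0, \tag{13}$$
which reach consensus on every fixed connected undirected graph.

**Example 1 (exact damping and sampling period).** The characteristic polynomial of $M_c(z)$ is $s^2+z(1+ks)$. A number $s$ is a root for no $z$ in the disc $|z-c|\le r$ exactly when
$$\varphi(s)=|s|^4+(\alpha+\beta)\operatorname{Re}\big[s^2(1+k\bar s)\big]+\alpha\beta|1+ks|^2>0 .$$
Since $M_c(c)$ is Hurwitz, Corollary 2 reduces to $\varphi>0$ on the imaginary axis. Hence, for $n\ge n_0$, system (13) reaches exponential consensus on $\mathcal U_n$ if and only if
$$k>\frac1{\sqrt\alpha}-\frac1{\sqrt\beta}. \tag{14}$$

Now add the DT subsystem (10), with $\alpha=1$, $\beta=4$ and $k=1$. The matrices $M_d(\lambda)$, $\lambda\in[1,4]$, are all Schur exactly when $h<1$. This is the limit for fixed graphs. On the circle $|1+hs|=1$, with $\omega=|s|^2\in[0,4/h^2]$,
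$$\varphi=\big(1-\tfrac52h+\tfrac52h^2\big)\omega^2-(1+4h)\omega+4 .$$
The discriminant is $9-24(1-h)^2$. It first vanishes at $h=1-\sqrt6/4$, where the double root $\omega\approx3.14$ lies in the allowed range. By Remark 2, for $n\ge n_0$ the exact condition under arbitrary switching is $h<1-\sqrt6/4\approx0.388$.

**Example 2 (a critical network).** Let $\alpha=1$, $\beta=4$ and $k=1/2$, which gives equality in (14). Take seven agents with angles $\phi_i=2\pi i/7$ and the continuously varying weights
$$a_{ij}(t)=\frac4{35}\Big[\big(1+\cos(\phi_i-\phi_j)\big)^3+\big(1+\cos(\phi_i+\phi_j-2\sqrt2\,t)\big)^3\Big].$$
This is the first Laplacian in (3) with $m=2$ and $N=3$, so $L(t)\in\mathcal U_7$. The vectors with entries $\cos(\phi_i-\sqrt2\,t)$ and $\sin(\phi_i-\sqrt2\,t)$ have eigenvalues $1$ and $4$. Substitution shows that
$$\xi_i(t)=\cos(\phi_i-\sqrt2\,t)-\sqrt2\sin(\phi_i-\sqrt2\,t)$$
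solves (13). The disagreement rotates without decaying.

**Example 3 (the size threshold must grow).** Let $k=\alpha^{-1/2}-\beta^{-1/2}$, so that (9) is infeasible by Example 1. We show that (13) nevertheless reaches exponential consensus on $\mathcal U_n$ whenever $2\le n\le\frac\pi2\sqrt\kappa$.

Put $a=\sqrt\alpha$ and $b=\sqrt\beta$. Subtract the means from $\xi$ and $v$, and let $y=v+a\xi$ and $z=v-b\xi$. Then
$$\dot y=az-w,\qquad\dot z=-by-w,\qquad w=\frac1{a+b}\Big[\frac ba(L-\alpha I)y+\frac ab(\beta I-L)z\Big].$$
The function $V=\beta|y|^2+\alpha|z|^2$ satisfies
$$\dot V=-\frac2{a+b}\Big[\frac{b^3}a\,y^T(L-\alpha I)y+\frac{a^3}b\,z^T(\beta I-L)z\Big]\le0 .$$
Let $T=2\pi/\sqrt{ab}$. The class $\mathcal U_n$ is compact and convex, so by weak-$*$ compactness $V(T)/V(0)$ attains its maximum over measurable signals. It suffices to show that this maximum is less than $1$.

Suppose that it equals $1$. Then $Ly=\alpha y$ and $Lz=\beta z$ almost everywhere along a nonzero trajectory. Hence $w=0$, and the points $\zeta_i=(\sqrt b\,y_i,\sqrt a\,z_i)$ make one rigid turn about the origin. Let $\Omega$ be their initial convex hull.

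The matrix $I-L/\beta$ is stochastic, and it maps $y$ to $(1-1/\kappa)y$ and $z$ to $0$. Therefore
$$(1-1/\kappa)(u^T\zeta)\,u\in\Omega$$
for every $\zeta\in\Omega$ and every unit vector $u\in\mathbb R^2$. In particular, $\Omega$ is a nondegenerate polygon, and the mean $0$ of the points is in its interior.

Some edge of $\Omega$ subtends an angle $2\chi\in[2\pi/n,\pi)$ at the origin. Let $\zeta$ be its endpoint of larger norm, and let $u$ point into this sector at angle $\chi/2$ from $\zeta$. The ray through $u$ leaves $\Omega$ within distance $|\zeta|\cos\chi/\cos(\chi/2)$. Thus $(1-1/\kappa)\cos^2(\chi/2)\le\cos\chi$, which gives
$$\kappa\le\cot^2(\chi/2)<(2n/\pi)^2 .$$
This contradicts $n\le\frac\pi2\sqrt\kappa$. So already for $p=2$, any valid size threshold grows at least like $\sqrt\kappa$.

## 5. Conclusions

For large networks of identical linear agents, exponential consensus under all undirected topologies with given Laplacian bounds is equivalent to the existence of a quadratic Lyapunov function of one agent, for every switching law between the CT and DT subsystems. For purely CT agents, and for arbitrary switching with an Euler-sampled DT subsystem, the condition is an LMI whose size does not depend on the number of agents. If this LMI is infeasible, no other Lyapunov function can give the same guarantee for all network sizes.

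The smallest valid size threshold remains open. For $p=2$, our results place it between the orders $\sqrt\kappa$ and $\kappa^3$. We also give no finite test for arbitrary switching between unrelated CT and DT subsystems, a problem that already arises without any coupling.
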